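\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\vep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\al}{\alpha}
\newcommand{\lam}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\tp}{\widetilde{p}}

\begin{document}

\title{{\bf On the Number of Stages Needed to Estimate\\ a Finite Population Proportion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse sampling estimates the proportion $p$ of a population of $N$ units, with prescribed relative precision and confidence, from about $r/p$ observations, where $r$ is its threshold. It requires a decision after every draw. This paper determines how many observations are needed when only $s$ stages are allowed. First, we find the order of the least cost for every population size, number of stages and margin of error. Second, we obtain the sharp law: when $s$ and the cost are large, the factor $r$ has to be replaced by
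\[
r+e\,\sup_{t\ge s}\frac{t-s+1}{t}\,N^{1/t},
\]
where $t$ runs over the integers. Third, when $s$ is proportional to $\ln N$, we compute the exact limiting cost for every precision and confidence, and show that geometric sample sizes with a random phase attain it. Finally, we characterize the leading constant for fixed $s$. The lower bounds cover adaptive and randomized choices of the sample sizes, and the schemes constructed guarantee the confidence level for every $p$.
\end{abstract}

\section{Sampling with a Limited Number of Stages}

Suppose that $M$ of the $N$ units of a population are marked, and that $p=M/N$ is to be estimated. The units are drawn in random order without replacement, and $X_i$ is $1$ or $0$ according as the $i$-th one is marked or not. Inverse sampling stops at the $R$-th marked unit, or when no unit is left. Chen \cite[Corollary 1]{Chen} proved that, for $p>0$, the sample proportion then has relative error less than $\vep$ with probability greater than $1-\de$, provided that
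\begin{equation}\label{chen}
R>\frac{(1+\vep)\ln(2/\de)}{(1+\vep)\ln(1+\vep)-\vep}.
\end{equation}
The expected sample size is at most $R/p$. However, survey waves, laboratory assays and parallel simulations deliver their results in batches, and only a few batches may be affordable. We formulate this restriction as follows.

An {\it $s$-stage scheme} has a random seed, independent of the $X_i$, and sample sizes $0=n_0\le n_1\le\cdots\le n_s=\bn\le N$. Each $n_j$ is a function of the seed and of $X_1,\dots,X_{n_{j-1}}$. The estimate $\tp$ is a function of the seed and of $X_1,\dots,X_{\bn}$. For $\vep,\de\in(0,1)$, we call the scheme {\it valid} if
\begin{description}
\item[(a)] $\Pr\{|\tp-p|<\vep p\mid M\}\ge1-\de$ for $M=1,\dots,N$;
\item[(b)] $\bn=N$ whenever no marked unit is found.
\end{description}
Condition (b), which inverse sampling satisfies, means that the scheme always learns whether $p=0$. It is removed in Section 5. The {\it cost} of a scheme is
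\[
C=\max_{1\le M\le N}\;p\,\E[\bn\mid M],
\]
the least number for which the expected sample size never exceeds $C/p$. Let $C_s=C_s(N,\vep,\de)$ be the infimum of the cost over valid $s$-stage schemes. Our question is this:

\bigskip
{\it How does $C_s$ depend on the number of stages, and how many stages are needed to do as well as inverse sampling?}
\bigskip

The answer involves two quantities. Let $\Gamma_k$ be a gamma variable with shape $k$ and scale $1$. Put
\[
\ell=\ln\frac{1+\vep}{1-\vep},\qquad
\al(k)=1-\sup_y\Pr\{y<\ln\Gamma_k<y+\ell\},\quad k=1,2,\dots,
\]
and extend $\al$ to $[1,\infty)$ by linear interpolation. Define
\[
r=r(\vep,\de)=\min\{x\ge1:\al(x)\le\de\},\qquad
\La=\La_s(N)=e\sup_{t\ge s,\;t\in\mathbb{Z}}\frac{t-s+1}{t}\,N^{1/t}.
\]
The number $r$ is the threshold that inverse sampling needs in the Poisson limit. As $\vep\to0$ we have $r\sim z^2/\vep^2$, where $z$ is the upper $\de/2$ point of the standard normal law. The number $\La$ does not depend on $\vep$ or $\de$. Throughout, $\de$ is fixed, and constants may depend on it.

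\begin{theorem}\label{T1}
There are positive constants $c,c'$, depending only on $\de$, such that
\[
c\,\big(\min\{r,N\}+\La\big)\le C_s\le c'\,\big(\min\{r,N\}+\La\big)
\]
for all $N\ge1$, $s\ge1$ and $\vep\in(0,1)$. Moreover, $C_s\ge\La/(8e)$, and a valid $s$-stage scheme that does not use its seed has cost at least $N^{1/s}/8$.
\end{theorem}

Theorem \ref{T1} is proved in Appendix A. Inverse sampling goes back to Haldane \cite{Haldane}. For independent trials, Dagum, Karp, Luby and Ross \cite{DKLR} showed that its cost has the optimal order. Sharp guarantees in terms of the gamma law are due to Mendo and Hernando \cite{MH}, Huber \cite{Huber}, and Feng, Huber and Ruan \cite{FHR}; we use the estimator of the last paper. These works place no limit on the number of stages. Multistage schemes for proportions with guaranteed confidence are constructed in \cite{Chen,ChenF,CC}. In the classical theory of Stein \cite{Stein} and Hall \cite{Hall}, two or three stages suffice, but efficiency is assessed there with the unknown parameter held fixed. Bartroff \cite{Bartroff} studies the balance between stages and observations in hypothesis testing. We know of no earlier determination of that balance for relative error, uniformly in $p$.

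\section{The Price of Limiting the Stages}

The two terms in Theorem \ref{T1} both have coefficient one in the limit.

\begin{theorem}\label{T2}
Let $N$, $s$ and $\vep$ vary so that $N/r\to\infty$ and $r+\La\to\infty$. If either $s\to\infty$ or $\La/r\to0$, then
\[
\boxed{\,C_s=(1+o(1))\,\big(r+\La_s(N)\big).\,}
\]
\end{theorem}

The proof is in Appendix B, where we also check that
\begin{equation}\label{shape}
\begin{array}{ll}
\La=\dfrac{e}{s}\,N^{1/s} & \text{if } s(s-1)\le\ln N,\\[3mm]
\La\sim\dfrac{e}{s}\,N^{1/s}\displaystyle\max_{m=1,2,\dots}m\,e^{-(m-1)y}\quad & \text{if } s\to\infty,\ \ s^{-2}\ln N\to y\in(0,\infty),\\[3mm]
\La\sim\dfrac{s}{\ln N}\,N^{1/s} & \text{if } s^{-2}\ln N\to0,\ \ s^{-1}\ln N\to\infty.
\end{array}
\end{equation}
Thus the optimal cost changes form, through an infinite sequence of transitions, when $s$ is of order $\sqrt{\ln N}$. By the last assertion of Theorem \ref{T1}, randomizing the sample sizes can save a factor of order $\min\{s,\,s^{-1}\ln N\}$, which is unbounded.

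The scheme attaining Theorem \ref{T2} searches for a first marked unit along a random sequence of sample sizes, and then uses at most two more stages. The search is a relative of linear search and online bidding \cite{BN,CKNY}, from which we take the idea of a random phase. The geometric sequences used in those problems are replaced here by the solution of a delay equation, which accounts for the limit on the number of stages.

Theorems \ref{T1} and \ref{T2} and the first line of (\ref{shape}) answer the second part of our question.

\begin{corollary}
Let $\vep\to0$ and $\ln N/\ln(\vep^{-2})\to a\in(1,\infty)$, and let $s$ be fixed. If $s>a$, then $C_s\sim z^2/\vep^2$, and no larger number of stages improves this. If $s<a$, then $\vep^2C_s\to\infty$.
\end{corollary}

\section{Geometric Sample Sizes}

For fixed $\vep$, Theorem \ref{T1} shows that the cost stays bounded as $N\to\infty$ exactly when $N^{1/s}$ does. In that range the limit can be computed exactly. For $Q>1$, let $K_Q$ have the logarithmic series distribution
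\[
\Pr\{K_Q=k\}=\frac{(1-1/Q)^k}{k\ln Q},\qquad k=1,2,\dots,
\]
and let $K_1=1$. Define
\[
r_Q=\min\big\{x\ge1:\ \E\,\al(\max\{K_Q,x\})\le\de\big\}.
\]

\begin{theorem}\label{T3}
Fix $\vep,\de\in(0,1)$. If $N\to\infty$ and $N^{1/s}\to Q\in[1,\infty)$, then
\[
\lim C_s=\E\max\{K_Q,\,r_Q\}.
\]
\end{theorem}

Appendix C contains the proof. The limit is approached by taking geometric sample sizes with ratio close to $Q$ and a uniformly random phase until a marked unit appears, and then imitating inverse sampling with threshold $r_Q$. Geometric sample sizes are used in \cite[Theorem 3]{Chen} for fixed-width intervals. Theorem \ref{T3} shows that, in the search phase of the relative error problem, their randomized version cannot be improved. The lower bound uses a scale-invariant prior, in the manner of Kiefer \cite{Kiefer}. The logarithmic series law arises by the same mixing of geometric laws as in Kendall \cite{Kendall}.

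Since $r_Q\le r$, the limit is at most $r+Qe^{-r/Q}/\ln Q$ for $Q>1$. For $\vep=0.1$ and $\de=0.05$, where $r$ is about $380$, a fiftyfold increase of the sample size at each stage of the search adds less than $0.01$ to the limiting cost.

\section{Fixed Number of Stages}

For positive random variables $Y_1,\dots,Y_s$, put
\begin{equation}\label{aj}
a_1=\E Y_1,\qquad a_j=\sup_{x>0}\;x\,\E\big[Y_je^{-xY_{j-1}}\big],\quad j=2,\dots,s.
\end{equation}
Let $c_s$ be the infimum of $(a_1\cdots a_s)^{1/s}$ over all joint laws with $Y_s=1$. This constant depends on $s$ alone.

\begin{theorem}\label{T4}
Let $s$ be fixed, $N\to\infty$ and $r=o(N^{1/s})$. Then $C_s\sim c_sN^{1/s}$. We have $c_1=1$, $c_2=e^{-1/2}$, and $sc_s\to e$ as $s\to\infty$. The least cost of a valid scheme that does not use its seed is asymptotic to $e^{-1}(eN)^{1/s}$.
\end{theorem}

See Appendix D for the proof. For fixed $\vep$ and $\de$, Theorems \ref{T2}--\ref{T4} together give the leading term of $C_s$ as $N\to\infty$, however $s$ depends on $N$. We have no closed form for $c_s$ when $s\ge3$. When $\vep\to0$, we obtain only the order of $C_s$ if $N=O(r)$, or if $s$ is bounded and $r$ is comparable to $N^{1/s}$.

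\section{Schemes That May Abandon the Search}

Let $C_s^{\circ}$ be the infimum of the cost over $s$-stage schemes that are required to satisfy (a) only. Clearly $C_s^\circ\le C_s$. Little is gained by dropping (b) when $\de$ is small.

\begin{theorem}\label{T5}
Let $\vep\le\frac12$, $\de<\frac12$ and $\frac{\de}{1-\de}<\de'<1$. Under the assumptions of Theorem \ref{T2} or of Theorem \ref{T3},
\[
C_s^\circ(N,\vep,\de)\ge(1-\de-o(1))\,C_s(N,\vep,\de').
\]
If $s\to\infty$ and $r=o(\La)$, then $C_s^\circ\sim(1-\de)\La$.
\end{theorem}

This is proved in Appendix E.

\appendix

\section{Proof of Theorem 1}

The lemmas of this appendix are stated in the strength needed for the later theorems. Lemmas \ref{Lalpha} and \ref{Lgeo} concern the gamma law, Lemmas \ref{Lsearch}--\ref{Lbayes} give lower bounds, and Lemmas \ref{Ltimed}--\ref{Lupper} give the construction.

\begin{lemma}\label{Lalpha}
{\rm(i)} The function $\al$ is convex and decreases strictly to $0$.

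{\rm(ii)} Let $\zeta=\ell(1-\vep^2)/(2\vep)$. If $pT$ has the law of $\Gamma_k$, then $\Pr\{|\zeta k/T-p|\ge\vep p\}=\al(k)$.

{\rm(iii)} $r\vep^2\to z^2$ as $\vep\to0$, and $r\vep^2$ lies between two positive constants for $\vep\in(0,1)$.

{\rm(iv)} There is $\lam_0\ge0$ with $\lam_0=O(r)$ and $\min_{j\ge1}\{j+\lam_0\al(j)\}=r+\lam_0\de$.
\end{lemma}

\begin{pf}
For real $k\ge1$, the variable $Z=\ln(\Gamma_k/k)$ has density $k^ke^{-k}e^{-kw(y)}/\Gamma(k)$, where $w(y)=e^y-1-y$. The most probable interval of length $\ell$ is therefore a set $\{w<d\}$, with $d$ independent of $k$. It corresponds to $\zeta/(1+\vep)<\Gamma_k/k<\zeta/(1-\vep)$, which proves (ii).

Put $W=w(Z)\ge0$ and $f(k)=\Pr\{W\ge d\}$, so that $f=\al$ on the integers. With $\psi$ the digamma function, $W$ has mean $\mu=\ln k-\psi(k)$ and variance $\nu=\psi'(k)-1/k$. Differentiation gives
\[
f'(k)=-\E[W-\mu;\,W\ge d]<0,\qquad f''(k)=\E[(W-\mu)^2-\nu;\,W\ge d].
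\]
The standard bounds $\mu<\frac1{2k}+\frac1{12k^2}$ and $\nu>\frac1{2k^2}$ give $\mu^2<\nu$. Hence $(x-\mu)^2-\nu$ changes sign exactly once on $x\ge0$, from negative to positive. Its mean at $x=W$ is zero, so $f''>0$. The law of large numbers gives $f(k)\to0$. This proves (i).

If $\vep\to0$ and $k\vep^2\to y>0$, the central limit theorem gives $\al(k)\to2\Phi(-\sqrt y)$, where $\Phi$ is the standard normal distribution function. Thus $r\vep^2\to z^2$. The rest of (iii) follows because $r\ge1$ and $r$ is nonincreasing in $\vep$.

For (iv), take $\lam_0=0$ if $r=1$. Otherwise take $1/\lam_0=\al(\lfloor r\rfloor)-\al(\lfloor r\rfloor+1)$. The convex function $x+\lam_0\al(x)$ is then minimal on $[\lfloor r\rfloor,\lfloor r\rfloor+1]$, and $\al(r)=\de$. Convexity also gives $1/\lam_0\ge(\de/2)/r(\vep,\de/2)$, so $\lam_0=O(r)$ by (iii).
\end{pf}

\begin{lemma}\label{Lgeo}
Let $x\ge1$, let $\xi$ be exponential with mean $1$, and, given $\xi$, let $G_x-1$ be Poisson with mean $(x-1)\xi$. Then $\Pr\{G_x=k\}=x^{-1}(1-x^{-1})^{k-1}$. Given $G_x=k$, the variable $x\xi$ has the law of $\Gamma_k$. If $\ln x$ is chosen uniformly from $(0,\ln Q)$, then $G_x$ has the law of $K_Q$.
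\end{lemma}

\begin{pf}
The joint density of $(G_x,x\xi)$ at $(k,y)$ is $x^{-1}(1-x^{-1})^{k-1}\,y^{k-1}e^{-y}/(k-1)!$. Also $\int_0^{\ln Q}e^{-y}(1-e^{-y})^{k-1}dy=(1-1/Q)^k/k$.
\end{pf}

In the next three lemmas we fix a valid scheme of cost $C$. Taking $M=N$ shows that $C\ge1$. Let $n_1^0\le\cdots\le n_s^0=N$ be its {\it search sizes}, that is, the sample sizes it uses when every observation is $0$. They depend only on the seed. For $0<u\le N$ put
\[
b(u)=\min\{n_j^0:\ n_j^0\ge u\}.
\]
If $X_i=0$ for all $i<u$, then $\bn\ge b(u)$.

\begin{lemma}\label{Lsearch}
$\E\,b(u)\le8Cu$ for $1\le u\le N$.
\end{lemma}

\begin{pf}
This is clear for $u>N/2$. Otherwise take $M=\lfloor N/(2u)\rfloor$, so that $\frac1{4u}\le p\le\frac1{2u}$. With probability at least $1-up\ge\frac12$, we have $X_i=0$ for all $i<u$. Hence $C\ge p\,\E b(u)/2$.
\end{pf}

Now take a Poisson process of rate $\rho$, set $X_i=1$ if it has a point in $(i-1,i]$ and $X_i=0$ otherwise, and run the scheme on $X_1,\dots,X_N$. Write $\Pr_\rho$ and $\E_\rho$ for this model. Here $M$ is binomial with parameters $N$ and $p_\rho=1-e^{-\rho}$, and given $M$ the data have their original law. The {\it logarithmic length} of an interval $(x,y)$ is $\ln(y/x)$.

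\begin{lemma}\label{Lpois}
For $\eta\in(0,1)$ there are a constant $D_0=D_0(\eta,\de)$ and an interval $I$, determined by $\tp$ and of logarithmic length at most $(1+\eta)\ell$, such that
\[
\rho\,\E_\rho\bn\le(1+\eta)C\quad\text{and}\quad\Pr\nolimits_\rho\{\rho\notin I\}\le\de+\eta
\qquad\text{for }\ \frac{D_0r}{N}\le\rho\le\frac1{D_0}.
\]
\end{lemma}

\begin{pf}
We have $\E[\bn\mid M]\le CN/\max\{M,1\}$ and
\[
\E_\rho\frac1{\max\{M,1\}}\le\E_\rho\Big[\frac1{M+1}+\frac3{(M+1)(M+2)}\Big]\le\frac1{Np_\rho}+\frac3{(Np_\rho)^2}.
\]
This gives the first inequality for large $D_0$.

By Lemma \ref{Lalpha}(iii), $Np_\rho\vep^2$ is at least a constant multiple of $D_0$. For large $D_0$, Chebyshev's inequality therefore shows that $p=M/N$ satisfies $|\ln(p/p_\rho)|\le\eta\vep/4$ with probability at least $1-\eta$. If in addition $|\tp-p|<\vep p$, then
\[
p_\rho\in\Big(\frac{e^{-\eta\vep/4}\,\tp}{1+\vep},\ \frac{e^{\eta\vep/4}\,\tp}{1-\vep}\Big)\cap\Big(0,\frac1{D_0}\Big].
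\]
Since $\ell\ge2\vep$, this interval has logarithmic length at most $(1+\eta/4)\ell$. Let $I$ be its image under $x\mapsto-\ln(1-x)$. On $(0,1/D_0]$ this map multiplies logarithmic lengths by at most $(1-1/D_0)^{-1}$, which is below $1+\eta/2$ for large $D_0$.
\end{pf}

For $\lam\ge0$ define
\[
v(k)=\min_{j\ge k}\{j+\lam\al(j)\},\qquad V(x)=\E\,v(G_x)\quad(x\ge1).
\]
The function $v$ is nondecreasing, and $k\le v(k)\le k+v(1)$. Since $\E G_x=x$ and $\E G_x^2\le2x^2$, the function $V$ is continuous and nondecreasing, and
\begin{equation}\label{V}
V(x)\ge\max\{x,v(1)\},\qquad\big(\E\,v(G_x)^2\big)^{1/2}\le3V(x).
\end{equation}

\begin{lemma}\label{Lbayes}
For $\eta\in(0,1)$ there is $D=D(\eta,\de)$ such that, whenever $\lam\ge0$, $u_0\ge D$, $u_1\ge Du_0$ and $Dru_1\le N$,
\[
C+\lam(\de+\eta)\ \ge\ \frac{1-\eta}{\ln(u_1/u_0)}\int_{u_0}^{u_1}\E\,V\Big(\frac{b(u)}u\Big)\frac{du}u.
\]
\end{lemma}

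\begin{pf}
Apply Lemma \ref{Lpois} with a small $\eta'$, and let $A$ be large. Let $\si$ be the first point of the Poisson process, and put
\[
S=\rho\bn+\lam\one\{\rho\notin I\},\qquad\mathcal G=\{1/A\le\rho\si\le A\}.
\]
Give $\rho$ the $\sigma$-finite prior $d\rho/\rho$. The marginal measure of $\si$ is then $du/u$, and given $\si=u$ the variable $\rho u$ is exponential with mean $1$.

Condition on the seed and on $\si=u\in[u_0,u_1]$. This yields a probability measure under which $\Pr(\mathcal G^c)\le2/A$. By Lemma \ref{Lgeo}, the number $K$ of points in $(0,b(u)]$ has the law of $G_{b(u)/u}$. Let $\mathcal F$ be generated by the process up to the stopping time $\bn$, and let $k\ge K$ be the number of points in $(0,\bn]$. The likelihood is $\rho^ke^{-\rho\bn}$, so given $\mathcal F$ the variable $\rho\bn$ has the law of $\Gamma_k$. Since $\ln\Gamma_k$ has a unimodal density,
\[
\Pr\{\rho\in I\mid\mathcal F\}\le(1+\eta')(1-\al(k))\le1-\al(k)+\eta'.
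\]
Put $\pi=\Pr(\mathcal G^c\mid\mathcal F)$. Since $\E\Gamma_k^2\le2k^2$, the Cauchy--Schwarz inequality gives $\E[\rho\bn\one_{\mathcal G}\mid\mathcal F]\ge(1-\sqrt{2\pi})_+\,k$. Therefore
\begin{align*}
\E[S\one_{\mathcal G}\mid\mathcal F]
&\ge(1-\sqrt{2\pi})_+\,\big(k+\lam\al(k)\big)-\lam(\eta'+\pi)\\
&\ge(1-\sqrt{2\pi})\,v(K)-\lam(\eta'+\pi).
\end{align*}
Take expectations, using $\E\pi\le2/A$, the Cauchy--Schwarz inequality and (\ref{V}). After averaging over the seed we obtain
\begin{equation}\label{cond}
\E[S\one_{\mathcal G}\mid\si=u]\ge\Big(1-\frac6{\sqrt A}\Big)\E\,V\Big(\frac{b(u)}u\Big)-\lam\Big(\eta'+\frac2A\Big).
\end{equation}

On $\mathcal G\cap\{u_0\le\si\le u_1\}$ we have $1/(Au_1)\le\rho\le A/u_0$. This range is covered by Lemma \ref{Lpois} if $D\ge AD_0$. Hence
\[
\int_{u_0}^{u_1}\E[S\one_{\mathcal G}\mid\si=u]\frac{du}u
\le\int_{1/(Au_1)}^{A/u_0}\E_\rho S\,\frac{d\rho}\rho
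\le\big[(1+\eta')C+\lam(\de+\eta')\big]\ln\frac{A^2u_1}{u_0}.
\]
Combine this with (\ref{cond}), choosing $\eta'$ small, then $A$ large, and then $D$ large.
\end{pf}

For the constructions, imagine that units are drawn {\it with} replacement at the times of a Poisson process of rate $1$. The marked draws occur at the times $\si_1<\si_2<\cdots$ of a Poisson process of rate $p$, so $p\si_k$ has the law of $\Gamma_k$. A {\it timed scheme} chooses at each stage, from what it has seen, a time up to which to observe. A time that has already been passed calls for no action. Its last stage may instead be a census, after which it reports $p$ itself.

\begin{lemma}\label{Ltimed}
A timed scheme with at most $s$ stages can be carried out as an $s$-stage scheme with
\[
\E\bn\le\E T+N\Pr\{\text{\rm census}\},
\]
where $T$ is the last time observed, the census excluded.
\end{lemma}

\begin{pf}
Put the times of the draws and their pattern of repetitions into the seed, and let the $i$-th distinct unit have the value $X_i$. This reproduces sampling with replacement. Without a census, $\bn$ is at most the number of draws up to the stopping time $T$, and that number has mean $\E T$.
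\end{pf}

\begin{lemma}\label{Lsched}
Let $s\ge2$, $\beta>1$, $h=\beta\La$ and $N'>0$. There are random times $0<T_1<\cdots<T_s$ such that $T_s\ge N'$,
\[
\E T_1\le h\,\frac{N'}N\,\frac{\beta^{1-s}}{\beta-1},\qquad\text{and}\qquad
\E\sum_{j=2}^sT_j\one\{T_{j-1}<x\}\le hx\quad\text{for all }x>0.
\]
\end{lemma}

\begin{pf}
For $y>-1$ let
\[
H(y)=\one\{y<0\}+\sum_{t=1}^\infty\frac{(t-y)_+^{\,t}}{t!\,h^t}.
\]
Series of this kind are familiar from the queue with Poisson arrivals and constant service times. The series converges because $h>\La\ge e$. The function $H$ decreases strictly to $0$ and is continuous on $[0,\infty)$. Termwise integration gives
\begin{equation}\label{delay}
\int_y^\infty H(w-1)\,dw=h\,H(y),\qquad y\ge0.
\end{equation}
Let $U$ be uniform on $(0,1)$ and set $T_j=N'H(s-1-j+U)$. Then $T_s\ge N'$. The set $\{w\ge0:N'H(w)<x\}$ is a half-line whose endpoint $w_0$ satisfies $N'H(w_0)\le x$. By (\ref{delay}),
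\[
\E\sum_{j=2}^sT_j\one\{T_{j-1}<x\}=N'\int_0^{s-1}H(w-1)\one\{N'H(w)<x\}\,dw\le hN'H(w_0)\le hx.
\]
Likewise $\E T_1=N'\int_{s-1}^sH(w-1)\,dw\le hN'H(s-1)$. Finally, $t!\ge(t/e)^t$ and the definition of $\La$ give
\[
N\,H(s-1)=\sum_{t\ge s}\frac{N(t-s+1)^t}{t!\,h^t}\le\sum_{t\ge s}\Big(\frac\La h\Big)^t=\frac{\beta^{1-s}}{\beta-1}.
\]
\end{pf}

\begin{lemma}\label{Lupper}
For $0<\eta<\de$ there is a constant $B_\eta$, depending only on $\eta$, such that for all $N$, $s$, $\vep$ and $\beta>1$,
\[
C_s\le(1+\eta)\,r(\vep,\de-\eta)+B_\eta+\beta\La\Big(1+\eta+B_\eta\frac{\beta^{1-s}}{\beta-1}\Big).
\]
\end{lemma}

\begin{pf}
For $s=1$ a census costs $N\le\La$, so let $s\ge2$. By Chebyshev's inequality there is an integer $k=k(\eta)$ such that
\[
\Pr\{\si_R/R>(1+\eta)\si_k/k\}\le\eta/2\qquad\text{for all }R\ge k.
\]
Choose $B=B(\eta)$ with $\Pr\{\si_k>B\si_1\}\le\eta/2$. Neither probability depends on $p$. Put $R=\max\{k,\lceil r(\vep,\de-\eta)\rceil\}$, and take the times of Lemma \ref{Lsched}, independent of the draws, with $N'=kN/\eta$. The timed scheme is as follows.
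\begin{enumerate}
\item Observe up to $T_1,T_2,\dots,T_{s-1}$ in turn, leaving this step as soon as $\si_1$ has been seen.
\item If step 1 used at most $s-2$ stages, observe up to $B\si_1$.
\item If $\si_k$ has been seen, observe up to $(1+\eta)R\si_k/k$. If it has not, and step 1 used $s-1$ stages, take a census.
\end{enumerate}
When there is no census, report $\zeta R/\si_R$ if $\si_R$ has been seen, and $1$ otherwise.

At most $s$ stages are used, and (b) holds. Outside the two events of probability at most $\eta/2$ above, either $\si_R$ is seen or a census is taken. By Lemma \ref{Lalpha}(ii), the error probability is at most $\al(R)+\eta\le\de$. Next,
\[
T\le T_1+\sum_{j=2}^sT_j\one\{T_{j-1}<\si_1\}+B\si_1+(1+\eta)R\si_k/k,
\]
so Lemma \ref{Lsched} gives $p\,\E T\le\E T_1+h+B+(1+\eta)R$. A census requires $T_{s-1}<\si_k$. Since $T_s\ge N'$, the same lemma gives
\[
pN\Pr\{\text{census}\}\le\frac{pN}{N'}\,\E\big[T_s\one\{T_{s-1}<\si_k\}\big]\le\frac N{N'}\,hk=\eta h.
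\]
Lemma \ref{Ltimed} and the bound on $\E T_1$ finish the proof.
\end{pf}

We can now prove the theorem. The upper bound follows from $C_s\le N$, Lemma \ref{Lupper} with $\eta=\de/2$ and $\beta=2$, and Lemma \ref{Lalpha}(iii).

For the lower bounds, let $t\ge s$ and $\theta_i=N^{i/t}$. At most $s-1$ search sizes are less than $N$. So at least $t-s+1$ of the intervals $[\theta_i,\theta_{i+1})$, $0\le i<t$, contain none, and for these $b(\theta_i)/\theta_i\ge N^{1/t}$. Summing the bound of Lemma \ref{Lsearch} over $i$ gives $8tC\ge(t-s+1)N^{1/t}$. Thus $C\ge\La/(8e)$. If the seed is not used, $b$ is deterministic, and one empty interval with $t=s$ gives $8C\ge N^{1/s}$.

It remains to bound $C$ below by a multiple of $\min\{r,N\}$. Use Lemma \ref{Lbayes} with $\lam=\lam_0$, $u_0=D$ and $u_1=D^2$. By (\ref{V}) and Lemma \ref{Lalpha}(iv),
\begin{equation}\label{rlow}
C\ge r-\eta(r+2\lam_0)\qquad\text{whenever }N\ge D(\eta,\de)^3\,r.
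\end{equation}
Since $\lam_0=O(r)$, there is a constant $D_1$ such that $C\ge r/2$ whenever $N\vep^2\ge D_1$. If $N\vep^2<D_1<N$, the scheme is also valid for the larger margin $\vep'=\sqrt{D_1/N}$, so $C\ge r(\vep',\de)/2$, which is at least a constant multiple of $N$. If $N\le D_1$, use $C\ge1$. This proves Theorem \ref{T1}.

\section{Proof of Theorem 2}

We begin with the shape of $\La$. Write $L=\ln N$. For $s=1$ the supremum is attained at $t=1$. For $2\le s\le L$, the function $(1-\frac{s-1}t)e^{L/t}$ of real $t>s-1$ increases up to
\begin{equation}\label{t0}
t_0=s-1+\frac{(s-1)^2}{L-s+1}
\end{equation}
and then decreases. Its maximum is $\frac{s-1}{eL}N^{1/(s-1)}$. If $s(s-1)\le L$, then $t_0\le s$, which gives the first line of (\ref{shape}). If $L/s^2\to y>0$, then $t_0-s$ is bounded, and putting $t=s+m-1$ gives the second line. In the third case $t_0-s\to\infty$, rounding $t_0$ changes the value by a factor $1+o(1)$, and $N^{1/(s-1)}\sim N^{1/s}$.

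\bigskip
{\it Upper bound.} Given $\eta_1>0$, Lemma \ref{Lalpha}(iii) shows that, for small $\eta$,
\[
r(\vep,\de-\eta)\le(1+\eta_1)\,r(\vep,\de)+O(1)
\]
uniformly in $\vep$. Apply Lemma \ref{Lupper} with $\beta=1+\eta$. The term $B_\eta\beta^{1-s}\La/(\beta-1)$ is $o(r+\La)$ under either hypothesis, and so are the constant terms. Letting $\eta$ and $\eta_1$ tend to $0$ gives $\limsup C_s/(r+\La)\le1$.

\bigskip
{\it Lower bound.} By passing to subsequences we may assume that $\La=o(r)$ or that $r=O(\La)$. In the first case (\ref{rlow}) is enough.

In the second case $s\to\infty$ and $\La\to\infty$. Since $\La\le eN^{1/s}$, we have $s=o(L)$. Let $t$ attain the supremum defining $\La$, and put $m=t-s+1$. By (\ref{t0}), $m/t\to0$. Fix $\kappa\in(0,1)$ and put $\gamma=e^{1-2\kappa}N^{1/t}$. Then
\begin{equation}\label{gam}
m\gamma/t=e^{-2\kappa}\La,\qquad\gamma/\La\to\infty,\qquad\gamma/r\to\infty.
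\end{equation}

We replace the fixed points $\theta_i$ of Appendix A by a multiplicative random walk; this gains the factor $e$. Let $\ln\theta_0$ be uniform on $[\sqrt t,2\sqrt t]$, and let $\xi_0,\dots,\xi_{t-1}$ be uniform on $(0,1)$. All of these are independent of each other and of the seed. Put
\[
\theta_{i+1}=\theta_i\,\gamma\max\{\xi_i,\kappa\}.
\]
Eventually $\kappa\gamma>1$, so the $\theta_i$ increase. Define
\[
\mathcal A=\Big\{\frac{\theta_t}{\theta_0}\le Ne^{-\kappa t/2}\Big\},\qquad
\mathcal A_i=\Big\{\frac{\theta_i}{\theta_0}\le\frac{Ne^{-\kappa t/2}}{\kappa\gamma}\Big\},\quad0\le i<t.
\]
Then $\mathcal A\subset\mathcal A_i$, and $\mathcal A_i$ depends only on $\xi_0,\dots,\xi_{i-1}$. Since $\E\ln\max\{\xi_i,\kappa\}=\kappa-1$, we have $\E\ln(\theta_t/\theta_0)=L-\kappa t$. The law of large numbers gives $\Pr(\mathcal A)\to1$.

Consider any valid scheme of cost $C$, and put $x_i=b(\theta_i)/\theta_i$ on $\mathcal A_i$. On $\mathcal A$ we have $\theta_t=o(N)$. Hence at least $m$ of the $t$ intervals $[\theta_i,\theta_{i+1})$ contain no search size, and for these $\gamma\max\{\xi_i,\kappa\}\le x_i$. Since $\xi_i$ is independent of $\mathcal A_i$ and $x_i$,
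\begin{equation}\label{cover}
m\Pr(\mathcal A)\le\sum_{i=0}^{t-1}\Pr\big(\mathcal A_i\cap\{\gamma\max\{\xi_i,\kappa\}\le x_i\}\big)
\le\frac1\gamma\sum_{i=0}^{t-1}\E\big[x_i\one\{x_i\ge\kappa\gamma\};\,\mathcal A_i\big].
\end{equation}

Take $\lam=\lam_0$, so that $v(1)=r+\lam_0\de=o(\gamma)$. By (\ref{V}),
\begin{equation}\label{add}
V(x)\ge v(1)+\Big(1-\frac{v(1)}{\kappa\gamma}\Big)\,x\,\one\{x\ge\kappa\gamma\}.
\end{equation}
Given $\xi_0,\dots,\xi_{i-1}$, the variable $\ln\theta_i$ is uniform on an interval $[\ln u_0,\ln u_1]$. On $\mathcal A_i$ we have
\[
u_0\ge e^{\sqrt t},\qquad\frac{u_1}{u_0}=e^{\sqrt t},\qquad
\frac{ru_1}N\le\frac r{\kappa\gamma}\,e^{2\sqrt t-\kappa t/2}\to0.
\]
So, for fixed $\eta$, Lemma \ref{Lbayes} eventually applies to all these intervals, and gives
\[
C+\lam_0(\de+\eta)\ge(1-\eta)\,\E[V(x_i);\,\mathcal A_i],\qquad0\le i<t.
\]
Average over $i$ and use (\ref{add}), (\ref{cover}) and (\ref{gam}). Uniformly over valid schemes,
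\[
C+\lam_0(\de+\eta)\ge(1-\eta-o(1))\,\big(r+\lam_0\de+e^{-2\kappa}\La\big).
\]
Since $\lam_0=O(r)$, letting $\eta$ and $\kappa$ tend to $0$ yields $\liminf C_s/(r+\La)\ge1$. This proves Theorem \ref{T2}.

\section{Proof of Theorem 3}

{\it Lower bound.} If $r_Q=1$, put $\lam=0$. Otherwise put $1/\lam=\al(\lfloor r_Q\rfloor)-\al(\lfloor r_Q\rfloor+1)$, and note that the inequality defining $r_Q$ is then an equality. In both cases convexity gives
\[
v(k)=\max\{k,r_Q\}+\lam\,\al(\max\{k,r_Q\}),\qquad
\E\,v(K_Q)=\E\max\{K_Q,r_Q\}+\lam\de.
\]
Let $F(y)=\int_0^yV(e^w)\,dw$. This function is convex because $V$ is nondecreasing. By Lemma \ref{Lgeo}, $F(y)/y\to\E\,v(K_Q)$ as $y\to\ln Q$, also when $Q=1$.

Take $u_0=\ln N$ and $u_1=N/\ln N$. The search sizes divide $[u_0,u_1]$ into at most $s$ intervals. Let $y_1,\dots,y_s\ge0$ be their logarithmic lengths. In the interior of each, $b(u)$ is at least the right endpoint. Hence
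\[
\int_{u_0}^{u_1}V\Big(\frac{b(u)}u\Big)\frac{du}u\ge\sum_{j=1}^sF(y_j)\ge s\,F\Big(\frac{\ln(u_1/u_0)}s\Big).
\]
Since $s^{-1}\ln(u_1/u_0)\to\ln Q$, Lemma \ref{Lbayes} gives $\liminf C_s+\lam\de\ge\E\,v(K_Q)$, as required.

\bigskip
{\it Upper bound.} Fix $x>r_Q$. Since $\al$ is strictly decreasing and $\Pr\{K_Q=1\}>0$, every $Q'>Q$ close enough to $Q$ satisfies $\E\,\al(\max\{K_{Q'},x\})<\de$. Let $R$ take the values $\lfloor x\rfloor$ and $\lceil x\rceil$ with mean $x$, and let $U$ be uniform on $(0,1)$. Both are independent of each other and of the draws. In the timed model, let $g$ be the first point of the grid $\{(Q')^{j+U}:j\in\mathbb Z\}$ that is not less than $\si_1$. Let $K$ be the number of marked draws up to time $g$, and put
\[
T^*=\max\{g,\si_R\},\qquad J=\max\{K,R\}.
\]
The variable $\ln(g/\si_1)$ is uniform on $(0,\ln Q')$ and independent of the draws. By Lemma \ref{Lgeo}, for every $p>0$, $K$ has the law of $K_{Q'}$, and given $K$ the variable $pg$ has the law of $\Gamma_K$. If $K<R$, then $R-K$ further exponential waiting times lead to $\si_R$. So, given $J$, the variable $pT^*$ has the law of $\Gamma_J$. Therefore
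\[
p\,\E T^*=\E\max\{K_{Q'},x\},\qquad
\Pr\{|\zeta J/T^*-p|\ge\vep p\}=\E\,\al(\max\{K_{Q'},x\})<\de.
\]

It remains to observe $T^*$ within $s$ stages. Fix $\eta>0$ and an integer $d\ge1$. Observe up to time $\eta$, and then up to the successive grid points until $g$ has been reached. If the first grid point beyond $N/\eta$ is reached with no marked draw, take a census. Otherwise observe up to the times $(1+\eta)^i\si_1$, $i=1,\dots,d$, stopping as soon as $\si_R$ has been seen. Report $\zeta J/T^*$ if it has been seen, and $1$ if not.

The probability that $\si_R>(1+\eta)^d\si_1$ does not depend on $p$ or $N$, and tends to $0$ as $d\to\infty$. So the scheme is valid for a suitable fixed $d$. It uses at most $\ln N/\ln Q'+O(1)$ stages, which is at most $s$ for large $N$. Since $T\le\eta+(1+\eta)T^*$ and $pN\Pr\{\text{census}\}\le pNe^{-pN/\eta}\le\eta$, Lemma \ref{Ltimed} gives
\[
\limsup C_s\le2\eta+(1+\eta)\,\E\max\{K_{Q'},x\}.
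\]
Let $\eta\to0$, then $Q'\downarrow Q$, and then $x\downarrow r_Q$. This proves Theorem \ref{T3}.

\section{Proof of Theorem 4}

Multiplying each $Y_j$ by a constant $\kappa_j$ multiplies $a_j$ in (\ref{aj}) by $\kappa_j/\kappa_{j-1}$, where $\kappa_0=1$. Hence $a_1\cdots a_s\ge c_s^{\,s}\,y$ whenever $Y_s$ is the constant $y$.

\bigskip
{\it Lower bound.} For a valid scheme of cost $C$, take $D_0$ from Lemma \ref{Lpois} and put $Y_j=n_j^0+D_0$. The case $M=N$ gives $a_1\le C+D_0$. For $j\ge2$ the supremum in (\ref{aj}) may be restricted to $x\le1/D_0$, because $Y_{j-1}\ge D_0$. For such $x$,
\[
x\,\E\big[Y_je^{-xY_{j-1}}\big]\le1+x\,\E\big[n_j^0e^{-xn_{j-1}^0}\big]\le1+x\,\E_x\bn.
\]
The last term is at most $(1+\eta)C$ if $x\ge D_0r/N$, and at most $xN\le D_0r$ otherwise. It follows that
\[
c_sN^{1/s}\le(1+\eta)C+D_0r+1.
\]
Thus $\liminf C_sN^{-1/s}\ge c_s$.

\bigskip
{\it Upper bound.} Choose $Y_1,\dots,Y_s$ with $Y_s=1$ and $(a_1\cdots a_s)^{1/s}<c_s+\eta$. After conditioning on an event of probability close to $1$, we may assume that all $Y_j$ are bounded away from $0$ and $\infty$. Put
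\[
g=(Na_1\cdots a_s)^{1/s},\qquad\kappa_j=\frac{g^j}{a_1\cdots a_j},\qquad n_j^0=\lceil\kappa_jY_j\rceil.
\]
For large $N$ these sizes increase to $n_s^0=N$. Use them, sampling without replacement, until a marked unit is found. Let $\si$ be the position of the first marked unit. Since $\Pr\{\si>n\}\le e^{-pn}$,
\[
p\,\E\,b(\si)\le s+g\Big[p+\sum_{j=2}^sf_j(p\kappa_{j-1})\Big],\qquad
f_j(x)=\frac x{a_j}\E\big[Y_je^{-xY_{j-1}}\big].
\]
Each $f_j$ is at most $1$ and tends to $0$ at $0$ and at $\infty$. Since $\kappa_j/\kappa_{j-1}\to\infty$, eventually at most one of $p,p\kappa_1,\dots,p\kappa_{s-1}$ lies in a given compact subset of $(0,\infty)$. So the bracket is at most $1+o(1)$, uniformly in $p\le1$.

Let $R=O(r)$ be the least integer satisfying (\ref{chen}) with $\de/2$ in place of $\de$, and let $B=\lceil16/\de^2\rceil$. If the search ends before stage $s$, use one more stage to bring the sample size up to at least $\min\{N,BR\si\}$. Report the estimate of inverse sampling with threshold $R$ if its sample size $n'$ has been reached, and $1$ otherwise. Since $\E n'\le R/p$,
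\[
\Pr\{n'>BR\si\}\le\Pr\Big\{\si<\frac\de{4p}\Big\}+\Pr\Big\{n'>\frac{BR\de}{4p}\Big\}\le\frac\de4+\frac4{B\de}\le\frac\de2.
\]
So the scheme is valid. The last stage adds at most $BR\,p\,\E\si\le BR=o(N^{1/s})$ to the cost. Hence $\limsup C_sN^{-1/s}\le c_s$. Theorem \ref{T1} now shows that $c_s>0$, and so $C_s\sim c_sN^{1/s}$.

\bigskip
For schemes that do not use the seed, both arguments apply with constant $Y_j$, for which $a_1\cdots a_s=e^{1-s}Y_s$. This gives the cost $e^{-1}(eN)^{1/s}$. Clearly $c_1=1$. For $s=2$, Jensen's inequality gives $a_2\ge\sup_xxe^{-xa_1}=1/(ea_1)$, so $c_2=e^{-1/2}$. Finally, fix $\vep$, and for each $s$ choose $N\ge e^{s^2}$ so large that $C_s/(c_sN^{1/s})$ is within $1/s$ of $1$. Along this sequence, Theorem \ref{T2} and (\ref{shape}) give $C_s\sim eN^{1/s}/s$. Hence $sc_s\to e$, and Theorem \ref{T4} is proved.

\section{Proof of Theorem 5}

Consider a scheme of cost $C$ satisfying (a). Its last search size $n_s^0$ may now be less than $N$. Fix an integer $d$ and $\kappa\in(0,3^{-d})$, and let $N\ge3^d$. Since $\vep\le\frac12$, no estimate has relative error less than $\vep$ for two of the values $M=3,3^2,\dots,3^d$. For a seed with $n_s^0\le\kappa N$, and for each of these $M$, the scheme sees only zeros with probability at least $1-3^d\kappa$. It then reports a value that depends on the seed alone. Averaging (a) over these $M$ gives
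\[
\Pr\{n_s^0\le\kappa N\}\,(1-1/d)\,(1-3^d\kappa)\le\de.
\]
Given $\eta>0$, we can therefore fix $d$ and $\kappa$ so that $\Pr\{n_s^0>\kappa N\}\ge1-\de-\eta$. Condition the seed on this event. For small $\eta$, the resulting scheme has error probability at most $\de'$ and cost at most $C/(1-\de-\eta)$.

The lower bounds of Appendices B and C, including (\ref{rlow}), use (b) only through three facts. The cost is at least $1$; the function $b$ is defined on the range of $u$ considered; and at most $s-1$ search sizes lie in that range. The range ends at a point that is $o(N)$, so all three facts hold for the conditioned scheme when $N$ is large. By Lemma \ref{Lalpha}(iii), the assumptions of Theorems \ref{T2} and \ref{T3} are unaffected when $\de$ is replaced by $\de'$. Hence
\[
\frac C{1-\de-\eta}\ge(1-o(1))\,C_s(N,\vep,\de'),
\]
which gives the first assertion.

If $s\to\infty$ and $r=o(\La)$, Theorem \ref{T2} gives $C_s(N,\vep,\de'')\sim\La$ for every fixed $\de''\in(0,1)$. So $C_s^\circ\ge(1-\de-o(1))\La$. For the reverse inequality, take no sample with probability $\de-\eta$, and otherwise run a nearly optimal valid scheme with confidence parameter $\eta$. This satisfies (a) at cost $(1-\de+\eta+o(1))\La$. Letting $\eta\to0$ proves Theorem \ref{T5}.

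\end{document}
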